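\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}
\usepackage{theorem}
\newtheorem{The}{Theorem}[section]
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Rem}[The]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}

\begin{document}
\title{A short proof of Furuichi's ordering of bounds\\ on Tsallis relative operator entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} For invertible positive operators $A,B$ and $0<r\leq 1$, Furuichi determined the order between Zou's bounds on Tsallis relative operator entropy $T_r(A|B)$ and those of Furuichi, Yanagi and Kuriyama. We give a short proof of his theorem in full. The error in each of Zou's two bounds is a positive operator independent of Zou's parameter $t\in[0,1]$, divided by a positive number. Hence the bounds and their order follow together from the weighted arithmetic-geometric mean inequality and a comparison of two numbers.

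\section{Introduction}

Let $A$ and $B$ be invertible positive operators on a Hilbert space. For $s\in\mathbb{R}$ we write
$$
A\natural_s B \equiv A^{1/2}\left(A^{-1/2}BA^{-1/2}\right)^s A^{1/2},
$$
and we use the symbol $A\sharp_s B$ when $s\in[0,1]$. Tsallis relative operator entropy \cite{YKF} is
$$
T_r(A|B)\equiv \frac{A\sharp_r B-A}{r},\qquad r\in(0,1].
$$
Its scalar counterpart is $\ln_r x\equiv (x^r-1)/r$, and its limit as $r\to0$ is the relative operator entropy of Fujii and Kamei \cite{FK}.

For $a>0$, $r\in(0,1]$ and $t\in[0,1]$, put $d_t\equiv r(ta^r+1-t)>0$ and
$$
c_1\equiv\frac{ra^{r-1}}{d_t},\qquad
c_2\equiv\frac{t(a^r-1)}{d_t},\qquad
c_3\equiv\frac{ra^r+(t-1)(a^r-1)}{d_t}.
$$
These coefficients define two operators
$$
L_t\equiv c_3A\sharp_rB-c_1A\natural_{r-1}B-c_2A,\qquad
U_t\equiv c_1B+c_2A\sharp_rB-c_3A.
$$
Zou proved that they enclose the entropy. We quote his result from \cite[Theorem 1.1]{F}.

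\begin{The}{\bf (\cite{Zou})}\label{Zou_theorem}
Under the above assumptions, $L_t\leq T_r(A|B)\leq U_t$.
\end{The}

At $t=1$ we have $(c_1,c_2,c_3)=\left(\frac1a,-\ln_r\frac1a,1\right)$, so that
\begin{equation}\label{FYK_bounds}
L_1=A\sharp_rB-\frac1aA\natural_{r-1}B+\left(\ln_r\frac1a\right)A,\qquad
U_1=\frac1aB-\left(\ln_r\frac1a\right)A\sharp_rB-A.
\end{equation}
These are the earlier bounds of Furuichi, Yanagi and Kuriyama \cite[Theorem 3.6]{FYK}, which tend to Furuta's bounds \cite{Furuta} as $r\to0$.

The main theorem of Furuichi \cite[Theorem 2.1]{F} arranges $L_t$, $L_1$, $T_r(A|B)$, $U_1$ and $U_t$ in a chain of four inequalities. His proof, the only one we know of, takes the two inner inequalities from \cite{Zou} and \cite{FYK}. For each outer inequality, it differentiates the scalar form of the bound in $t$, and then finds the sign of the result by differentiating an auxiliary function in a second variable.

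Here we compute the differences $U_t-T_r(A|B)$ and $T_r(A|B)-L_t$ exactly. The whole chain can be read off from them, with no differentiation and no use of the results of \cite{F,FYK,Zou}.

\section{Main results}

\begin{The}{\bf (\cite[Theorem 2.1]{F})}\label{main_theorem}
Suppose that $a>0$, $r\in(0,1]$, $t\in[0,1]$, and that $A,B$ are invertible positive operators on a Hilbert space.
\begin{itemize}
\item[(i)] For $0<a\leq1$, we have $L_1\leq L_t\leq T_r(A|B)\leq U_t\leq U_1$.
\item[(ii)] For $a\geq1$, we have $L_t\leq L_1\leq T_r(A|B)\leq U_1\leq U_t$.
\end{itemize}
\end{The}

{\it Proof:}
Since $t(a^r-1)=d_t/r-1$, we have $c_2=\frac1r-\frac1{d_t}$ and $c_3=\frac1r-\frac{(1-r)a^r}{d_t}$. In both $U_t$ and $L_t$, the terms with coefficient $\frac1r$ add up to $T_r(A|B)$. Hence
\begin{equation}\label{identity}
U_t=T_r(A|B)+\frac{P}{d_t},\qquad L_t=T_r(A|B)-\frac{Q}{d_t},
\end{equation}
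where the operators
\begin{align*}
P&\equiv(1-r)a^rA+ra^{r-1}B-A\sharp_rB,\\
Q&\equiv(1-r)a^rA\sharp_rB+ra^{r-1}A\natural_{r-1}B-A
\end{align*}
do not depend on $t$. For $u,v>0$, the weighted arithmetic-geometric mean inequality gives
\begin{equation}\label{AG}
(1-r)a^ru+ra^{r-1}v\geq(a^ru)^{1-r}(a^{r-1}v)^r=u^{1-r}v^r.
\end{equation}
Take $(u,v)=(1,x)$ and $(u,v)=(x^r,x^{r-1})$ with $x>0$; the right side is then $x^r$ and $1$, respectively. Substituting $A^{-1/2}BA^{-1/2}$ for $x$ and multiplying by $A^{1/2}$ on the left and right, we get $P\geq0$ and $Q\geq0$. Finally,
$$
d_t-d_1=r(1-t)(1-a^r),
$$
so $0<1/d_t\leq1/d_1$ for $a\leq1$, and $0<1/d_1\leq1/d_t$ for $a\geq1$. By (\ref{identity}), these give (i) and (ii).

\hfill\qed

\begin{Rem}
The inequalities $P\geq0$ and $Q\geq0$ are forms of the well-known operator Young inequality, and its use for individual bounds is not new. In the equivalent scalar form $\ln_rz\leq z-1$, it gives the bounds (\ref{FYK_bounds}) in \cite[Lemma 3.5]{FYK} and the bound $U_0$ in \cite[(5), (6)]{F}. The corresponding cases of (\ref{identity}) are implicit in those derivations. Furuichi and Moradi \cite[Theorem 2.2]{FM} obtain $L_1$ and $U_0$ from tangent lines to $\ln_r$. We know \cite{Zou} only through its citations, and (\ref{identity}) may also be implicit in the proof given there.

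The scalar forms of $P$ and $Q$ occur in Furuichi's proof as $-g$ and $h$, where $g$ and $h$ are factors of the derivatives in $t$. The simplification comes from recognizing them as the errors of the bounds, up to the factor $1/d_t$. Their positivity then gives the inner inequalities, including Theorem \ref{Zou_theorem}, at the same time as the outer ones.
\end{Rem}

The identities (\ref{identity}) also show by how much one pair of bounds improves on the other, and when equality occurs.

\begin{Cor}
Under the assumptions of Theorem \ref{main_theorem}, put $\kappa\equiv a^r/(ta^r+1-t)$. Then
$$
U_t-T_r(A|B)=\kappa\left\{U_1-T_r(A|B)\right\},\qquad
T_r(A|B)-L_t=\kappa\left\{T_r(A|B)-L_1\right\}.
$$
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] For $r=1$, we have $L_t=T_1(A|B)=U_t=B-A$.
\item[(ii)] For $0<r<1$, we have $U_t=T_r(A|B)$ if and only if $B=aA$, and $L_t=T_r(A|B)$ if and only if $A=aB$.
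\item[(iii)] For $0<r<1$, $t\neq1$ and $a\neq1$, we have $U_t=U_1$ if and only if $B=aA$, and $L_t=L_1$ if and only if $A=aB$.
\end{itemize}
\end{Cor}

{\it Proof:}
The two formulas follow from (\ref{identity}), because $\kappa=d_1/d_t$. For $r=1$ we have $P=Q=0$, which gives (i).

For $0<r<1$, equality holds in (\ref{AG}) exactly when $v=au$. For our two choices of $(u,v)$, this means $x=a$ and $x=1/a$, respectively. Thus $P=0$ if and only if the spectrum of $A^{-1/2}BA^{-1/2}$ is contained in $\{a\}$, that is, $B=aA$. In the same way, $Q=0$ if and only if $A=aB$. Now (ii) follows from (\ref{identity}). So does (iii), since $d_t\neq d_1$ when $t\neq1$ and $a\neq1$.

\hfill\qed

\end{document}
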